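# One-Pass Differentially Private Frequent-Substring Mining in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds a string of length at most $\ell$ over an alphabet $\Sigma$. We must privately report every substring that occurs at least $\tau$ times and none that occurs at most $\tau/2$ times. Guo, Holland and Wu gave a near-linear-time $\varepsilon$-differentially private algorithm that indexes the whole corpus in $O(n\ell+|\Sigma|)$ words. We show that the corpus need not be stored. Let $M=n\ell|\Sigma|/\beta$, where $\beta$ is the failure probability. For every $\tau=\Omega(\varepsilon^{-1}\ell\log M\log^*M)$, our $\varepsilon$-differentially private algorithm makes one pass and uses $O((n\ell/\tau)\log\log M\log^*M+\ell)$ words. For large alphabets, the threshold is optimal up to a factor $O(\log^*M)$ and the space up to a factor $O(\log\log M\log^*M)$. At a threshold larger by a factor $\log\log M$, the algorithm runs in linear expected time and keeps $O(\varepsilon)$ bits per user, besides the workspace for one string.

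## 1 Introduction

Autocompletion, route analysis and motif discovery all start from a list of the common substrings of a corpus. When each string belongs to a person, this list should not depend noticeably on any one string. Differential privacy makes that requirement precise.

Bernardini, Bille, Gørtz and Steiner [1] showed that a frequency threshold of $\tilde O(\ell/\varepsilon)$ is achievable and essentially necessary. Their algorithm needs $O(n^2\ell^4)$ time and space. Guo, Holland and Wu [2] reduced the time to $O(n\ell\log|\Sigma|+|\Sigma|)$ and the space to $O(n\ell+|\Sigma|)$.

Both algorithms keep the corpus in memory and consult it in about $\log\ell$ adaptive phases. Yet at most $n\ell/\tau$ strings of any given length can have frequency $\tau$, and at the thresholds in question this is fewer than the number of users.

> *Research Question: Can the frequent substrings of all lengths be mined privately in one pass and about $n\ell/\tau$ words, without losing accuracy or speed?*

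**Our Contributions.** They can, and the threshold improves as well. Put
$$M=n\ell|\Sigma|/\beta,\qquad L=\log M,\qquad \lambda=\log\log M\cdot\log^*M .$$

**Theorem 1.1 (Informal version of Theorem 4.1).** *For every $\tau=\Omega(\varepsilon^{-1}\ell L\log^*M)$, a one-pass $\varepsilon$-differentially private algorithm finds, with probability at least $1-\beta$, all substrings of frequency at least $\tau$ and none of frequency at most $\tau/2$. It uses $O(\lambda n\ell/\tau+\ell)$ words. Its expected time is $O(n\ell)$ once $\tau\ge\lambda\ell L$.*

| Reference | Frequency threshold | Time | Space (words) | One pass |
|---|---|---|---|---|
| Bernardini et al. [1] | $\varepsilon^{-1}\ell L^2\log\ell$ | $n^2\ell^4+\lvert\Sigma\rvert$ | $n^2\ell^4$ | no |
| Guo et al. [2] | $\varepsilon^{-1}\ell L^2\log\ell\,\log(\ell\log\lvert\Sigma\rvert)$ | $n\ell\log\lvert\Sigma\rvert+\lvert\Sigma\rvert$ | $n\ell+\lvert\Sigma\rvert$ | no |
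| Theorem 4.1 | $\varepsilon^{-1}\ell L\log^*M$ | $n\ell\log L$ | $\varepsilon n(\log L)/L+\ell$ | yes |
| Theorem 4.1 | $\varepsilon^{-1}\ell L\lambda$ | $n\ell$ | $\varepsilon n/L+\ell$ | yes |

*Table 1. Asymptotic bounds when $|\Sigma|$ and $1/\beta$ are polynomial in $n\ell$, so that $L=\Theta(\log n\ell)$. Our time bounds hold in expectation and our space bounds in the worst case.*

Proposition 2.3 gives lower bounds for $\tau\le n$. For large alphabets, such as $|\Sigma|\ge\max\{n\ell,1/\beta\}$, our threshold is within $O(\log^*M)$ of optimal, and our space is within $O(\lambda)$ of what even a non-private algorithm needs. For small alphabets, both gaps grow by a factor $L/\log|\Sigma|$. The constants are large and have not been optimized.

**Algorithm Overview.** A random sample of suffixes determines the frequent substrings. Storing it is too expensive for two reasons: each suffix has up to $\ell$ letters, and privacy calls for at least about $L$ samples per reported string.

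To shorten the samples, we learn a private grammar during the pass. Every string has a code of $O(\log^*M)$ pieces, and every occurrence of the string votes for those same pieces. A user has only $O(\ell)$ possible votes over all lengths together, so the privacy budget is not divided among lengths. Once a pattern has occurred $\tau/10$ times, the grammar can spell it, and its later samples fit in $O(\log^*M)$ words each.

To store fewer samples, we keep them in a trie whose leaves periodically decay. Most samples then cost only $O(\log L)$ bits. Deleting one sample changes this summary by at most one element, so a private scan of it can report the frequent strings.

**Organization.** Section 2 states the problem and Section 3 collects tools. Section 4 presents the algorithm and Section 5 analyzes it. Section 6 concludes. Appendix A holds three deferred proofs, and Appendix B discusses related work.

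## 2 Problem Setup

### 2.1 Notation

Logarithms are binary. Let $\Sigma=\{0,\dots,|\Sigma|-1\}$, and assume $n,\ell,|\Sigma|\ge2$ and $\beta\in(0,1/2]$. A dataset $\mathcal D=(S_1,\dots,S_n)$ consists of strings in $\Sigma^{1:\ell}$, the nonempty strings of length at most $\ell$. We write $f_S(P)$ for the number of occurrences of $P$ in $S$, and $f_{\mathcal D}(P)=\sum_i f_{S_i}(P)$. The parameters $n,\ell,|\Sigma|,\varepsilon,\beta,\tau$ are public.

### 2.2 Privacy Guarantee

Two distributions are *$R$-close* if the probabilities they give to any event differ by a factor of at most $R$.

**Definition 2.1 ([3]).** An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if its output distributions on any two datasets that differ in one user's string are $e^\varepsilon$-close.

### 2.3 One-Pass Private Frequent Substring Mining

We use the Inclusion-Exclusion Criterion of [2].

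**Definition 2.2.** A set $\mathcal C\subseteq\Sigma^{1:\ell}$ is a *$(\tau_\top,\tau_\bot)$-IE set* if it contains every $P$ with $f_{\mathcal D}(P)\ge\tau_\top$ and no $P$ with $f_{\mathcal D}(P)\le\tau_\bot$.

A *one-pass* algorithm receives the strings once, in an arbitrary fixed order, and writes its answer afterwards. Our answer is a grammar-compressed list of $O(n\ell/\tau)$ strings, each expandable in $O(\ell)$ time. The set $\mathcal C$ consists of their nonempty prefixes.

We use a RAM with $\Theta(L)$-bit words, which is the usual word size in the regime of Table 1. Where [1, 2] sample Laplace noise exactly, we sample uniform, Bernoulli and truncated geometric variables exactly, at unit cost per word of the result.

The following counting bounds are proved in Appendix A. Part (a) is essentially the packing bound of [1].

**Proposition 2.3.** *Let $1\le\tau\le n$. Suppose an algorithm outputs a $(\tau,\tau/2)$-IE set with probability at least $1/2$ on every dataset.*

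*(a) If it is $\varepsilon$-DP, then $\lceil\tau\rceil\ge(\ell\ln|\Sigma|-\ln2)/\varepsilon$.*

*(b) If it is one-pass and $|\Sigma|^\ell\ge n^2$, then it uses at least $\frac{n\ell}{8\tau}\log|\Sigma|-1$ bits.*

## 3 Preliminaries

### 3.1 Privacy

We need a variant of the sparse vector technique [3] that keeps no state while its counts are small.

A *test* has an even parameter $\theta\ge2$, at most $2^{\theta/2-1}$ steps, and fixed probabilities $q_t\ge2^{-\theta}$. It draws $\rho\in\{0,1,\dots\}$ with $\Pr[\rho=k]=2^{-k-1}$. At step $t$ it receives an integer count $c_t\ge0$ and sets
$$y_t=\max\{c_t-\rho,\ \min\{c_t,\theta/2\}\}.$$
It then flips two independent coins and stops if either succeeds:

- a *blind coin*, with success probability $q_t$;
- a *count coin*, with success probability $\phi(y_t)$, where $\phi(0)=0$ and $\phi(y)=\min\{1,2^{y-\theta}\}$ for $y\ge1$.

The outcome is the stopping step, or "never". Note that $c_t-\rho\le y_t\le c_t$, and that $\rho$ has no effect while $c_t\le\theta/2$.

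**Lemma 3.1.** *If $c_t\le c'_t\le c_t+1$ for all $t$, the outcomes on $(c_t)$ and $(c'_t)$ are $12$-close.*

The proof is in Appendix A.

### 3.2 Fingerprints and Deterministic Coin Tossing

We take as given a prime $p\in[M^4,2M^4]$, and draw $x\in\mathbb Z_p$ uniformly. Following Karp and Rabin [4], define
$$\operatorname{name}(W)=\Bigl(|W|,\ \sum\nolimits_i W[i]\,x^{|W|-i}\bmod p\Bigr).$$
The first component is the *length* of the name. After linear preprocessing of a string, the name of any substring takes constant time.

There are at most $\ell(n\ell)^2$ pairs of distinct equal-length substrings of $\mathcal D$, and each pair collides with probability at most $\ell/p$. Hence distinct substrings of $\mathcal D$ have distinct names, except with probability $n^2\ell^4/M^4\le\beta/2$.

The next lemma is the standard local construction of a maximal independent set on a path.

**Lemma 3.2 ([5, 6]).** *There are an integer $1\le r=O(\log^*M)$ and a deterministic procedure with the following properties. Given $O(L)$-bit labels $w_1,\dots,w_m$ with $w_i\ne w_{i+1}$, it marks some indices in $(r,m-r]$, using $O(mr)$ time and $O(m)$ words. Whether such an index $i$ is marked is a function of $(w_{i-r},\dots,w_{i+r})$. No two marked indices are adjacent, and any three consecutive indices in $(r,m-r]$ include a marked one.*

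### 3.3 Lossy Counting

Suppose time is divided into at most $\Lambda$ *epochs* of at most $E$ rounds, separated by *decays*. The following bound is due to Manku and Motwani [7]. We prove the form we need.

**Lemma 3.3.** *Consider nonnegative integer counters, initially zero. Suppose each round increases at most one of them, by one. Suppose each decay lowers every positive counter by at least one and leaves the others at zero. Then at most $E(1+\ln\Lambda)$ counters are positive at any time.*

*Proof.* Consider a time in epoch $e$, and give each round of epoch $e'\le e$ weight $1/(e-e'+1)$. For a positive counter, let $e-i+1$ be the last epoch at whose start it was zero. It has since survived $i-1$ decays, so it was increased in at least $i$ rounds, each of weight at least $1/i$. Different counters use different rounds, and the total weight is at most $E(1+\ln\Lambda)$. ∎

## 4 Algorithm

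**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and*
$$\tau\ \ge\ C\,\varepsilon^{-1}\,\ell\,L\log^*M .$$
*There is a one-pass $\varepsilon$-DP algorithm that outputs a $(\tau,\tau/2)$-IE set with probability at least $1-\beta$. It uses*
$$O\Bigl(\lambda\,\frac{n\ell}{\tau}+\ell\Bigr)\ \text{words in the worst case}\qquad\text{and}\qquad O\Bigl(n\ell+\frac{\lambda\ell L}{\tau}\,n\ell\Bigr)\ \text{expected time}.$$
*The space bound includes the output.*

For $\varepsilon>1$, treat each user as $k=\lceil\varepsilon\rceil$ identical users and apply the theorem with $(kn,k\tau,\varepsilon/k)$. Group privacy gives the same statement with $kM$ in place of $M$. We assume $\tau\le n\ell$ below, since otherwise the empty set is correct.

### 4.1 Prior Techniques

In [1, 2], the frequent strings of length $k$ generate candidates of lengths up to $2k$. Their exact frequencies are then looked up in an index of the corpus. A one-pass algorithm has already discarded the relevant occurrences by the time it learns the candidates.

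Two direct remedies fail. A separate heavy-hitter sketch for each length multiplies both the space and the privacy cost by $\ell$. Storing sampled suffixes costs up to $\ell$ letters per sample. One could compress each sample against earlier ones, but then one user may affect what is retained from many later users. We therefore compress against a dictionary whose entire history is private.

### 4.2 Overview

#### 4.2.1 Preprocessing

A *code* is a sequence of at most $B$ pairs $(\nu_i,e_i)$, where $\nu_i$ is a name and $e_i\ge1$. Its *length*, $\sum_i e_i\cdot\operatorname{length}(\nu_i)$, must lie in $[1,\ell]$. The next lemma fixes $B$.

**Lemma 4.2.** *There is $B=O(\log^*M)$ such that, for every $x$, one can assign to each $P\in\Sigma^{1:\ell}$ a code*
$$\operatorname{code}(P)=\bigl((\operatorname{name}(K_1),e_1),\dots,(\operatorname{name}(K_k),e_k)\bigr)$$
*of length $|P|$, and to each $S\in\Sigma^{1:\ell}$ a list $\mathcal I(S)$ of at most $13|S|$ intervals of $S$, with the following properties. Call the $K_i$ the bases of $P$.*

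1. *The bases are substrings of $P$, and they are shorter than $P$ if $|P|\ge2$.*
2. *If distinct substrings of $P$ have distinct names, then $P=K_1^{e_1}\cdots K_k^{e_k}$.*
3. *For each base $K$ of $P$ and each $S$, at least $f_S(P)$ entries of $\mathcal I(S)$ spell $K$.*
4. *In $O(\ell B)$ time and $O(\ell)$ words, one can compute $\mathcal I(S)$ and a structure that returns the code of any substring of $S$ in $O(\log\ell+B)$ time.*

*Proof.* **Levels.** We use locally consistent parsing in the style of [8, 9]. Level $0$ of a string $W$ has one *block* for each letter position. Given level $j$, label each block by the name of its content, and group consecutive blocks with equal labels into maximal *runs*. Apply Lemma 3.2 to the sequence of run labels, and place a *cut* at the left end of each marked run. The blocks of level $j+1$ are the intervals between consecutive cuts. What lies outside the first and last cut is dropped.

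Each new block contains at least two runs, so level $j$ has at most $|W|/2^j$ blocks. The last nonempty level has at most one cut, and hence at most $2r+5$ runs.

Number the runs of level $j$ of $S$. For a block $[a,b)$ in run $u$, define, when they exist:

- $\operatorname{next}_j(a)$, the left end of the first marked run of index at least $u+r$;
- $\operatorname{prev}_j(b)$, the left end of the last marked run of index at most $u-r$.

**Consistency.** Let $h$ be the last nonempty level of $P$, and let $[a_j,b_j)$ be the union of its level-$j$ blocks. Fix an occurrence of $P$ in $S$ and use the coordinates of $S$. We claim that, for $j\le h$, level $j$ of $P$ consists of consecutive blocks of level $j$ of $S$.

This is clear for $j=0$. If it holds for $j$, the runs of $P$ are runs $u,\dots,v$ of $S$, with the first and last possibly shortened. By Lemma 3.2, the marked runs of $P$ are exactly the marked runs of $S$ with index in $[u+r,v-r]$. None of these is shortened, since $r\ge1$. The cuts of $P$ are therefore consecutive cuts of $S$, which proves the claim. It also shows that $j<h$ exactly when $\operatorname{next}_j(a_j)$ and $\operatorname{prev}_j(b_j)$ exist and the former is smaller. In that case
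$$a_j<a_{j+1}=\operatorname{next}_j(a_j),\qquad \operatorname{prev}_j(b_j)=b_{j+1}<b_j. \tag{1}$$

**The list.** For each block $[a,b)$ of each level $i$ of $S$, put $[a,b)$ in $\mathcal I(S)$. For each $j$ with $i<j\le i+\lceil2^{i/2}\rceil$, also include, when defined,
$$[a,\ \operatorname{next}_{j-1}\cdots\operatorname{next}_i(a))\qquad\text{and}\qquad[\operatorname{prev}_{j-1}\cdots\operatorname{prev}_i(b),\ b).$$
The list has at most $|S|\sum_{i\ge0}2^{-i}(3+2\cdot2^{i/2})<13|S|$ entries.

**The code.** Set $i_0=0$ and $i_{t+1}=\min\{h,\ i_t+\lceil2^{i_t/2}\rceil\}$, stopping at the first $d$ with $i_d=h$. Then $d=O(\log^*\ell)$. Split $P$ into

- the left pieces $[a_{i_t},a_{i_{t+1}})$ for $t<d$,
- the runs of level $h$, and
- the right pieces $[b_{i_{t+1}},b_{i_t})$ for $t<d$.

Each left or right piece is a base with exponent $1$. Each run contributes its first block as a base, with its number of blocks as exponent. Listed from left to right, these form $\operatorname{code}(P)$. There are at most $2d+2r+5=O(\log^*M)$ pairs, and we take $B$ to be this bound for the largest possible $d$.

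If $h=0$, all bases are letters. Otherwise there are at least three nonempty parts. This gives property 1, and property 2 is immediate. By consistency and (1), every occurrence of $P$ in $S$ yields an entry of $\mathcal I(S)$ spelling $K$ at a fixed offset from the occurrence. This gives property 3.

For property 4, store all levels of $S$ with their runs and the maps $\operatorname{next}_j,\operatorname{prev}_j$. The level sizes decrease geometrically. To code a substring, follow (1) through $O(\log\ell)$ levels and read off the runs at the top. ∎

A *rule* is a pair consisting of a name (its *head*) and a code of the same length in which every name is strictly shorter. For $|K|\ge2$, let $\operatorname{rule}(K)=(\operatorname{name}(K),\operatorname{code}(K))$.

A *dictionary* is a set of rules with distinct heads. The name of a letter is always *known*, and it expands to that letter. A code is *ready* if all its names are known, and it expands to the concatenation of the indicated powers. The head of a dictionary rule is known if the rule's code is ready, and it has that code's expansion.

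A *description* is a ready code together with a positive integer $e$ at most its length. It describes the length-$e$ prefix of the code's expansion. Expansion takes $O(\ell)$ time and words, because every rule has at least two children in the derivation tree.

#### 4.2.2 A Stable Summary of Prefix Counts

The summary is a multiset $\mathcal W$ of nonempty strings, initially empty. Let $c(P)$ be the number of its elements with prefix $P$. An element is *maximal* if it is not a proper prefix of another. The *spots* of a string $Y$ are its nonempty prefixes of lengths $2^i\lfloor|Y|/2^i\rfloor$ for $i\ge0$. There are two operations.

- $\mathsf{Park}(Y)$: add the shortest spot of $Y$ that is absent from $\mathcal W$. If none is absent, add another copy of $Y$.
- $\mathsf{Decay}$: let $Z_1,\dots,Z_k$ be the distinct maximal elements in lexicographic order, and remove one copy of each. Then, for $i=1,\dots,k-1$, park the longest common prefix of $Z_i$ and $Z_{i+1}$ if it is nonempty.

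An *insertion* is a call to $\mathsf{Park}$ made outside $\mathsf{Decay}$. Decays keep the number of maximal elements small. Parking makes the other elements cheap to encode.

**Lemma 4.3.** *The following hold for every sequence of insertions and decays and every $P\in\Sigma^{1:\ell}$.*

1. *Every spot of an element of $\mathcal W$ is in $\mathcal W$.*
2. *A decay lowers $c(P)$ by at least one if $c(P)>0$, and otherwise leaves it at zero.*
3. *If $N(P)$ inserted strings had prefix $P$ and there were $D$ decays, then $N(P)-D-\log\ell\le c(P)\le N(P)$.*
4. *Omitting one insertion either leaves the final multiset unchanged or removes one element from it.*

*Proof.* (1) The proper spots of a spot of $Y$ are shorter spots of $Y$, so parking preserves the property. A decay removes only maximal elements, which are not proper spots of any element.

(2) If $c(P)=0$, no string parked during the decay has prefix $P$. Otherwise, let $k_P\ge1$ of the $Z_i$ have prefix $P$. They are consecutive, so exactly $k_P-1$ of the longest common prefixes have prefix $P$. Since $\mathsf{Park}(Y)$ adds a prefix of $Y$, the count falls by at least one.

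(3) The upper bound follows from (2). For the lower bound, let $\Phi$ be $c(P)$ plus the number of distinct proper spots of $P$ present in $\mathcal W$. Parking never lowers $\Phi$.

Parking a string $Y$ with prefix $P$ raises $\Phi$ by one. This is clear if the added string has length at least $|P|$. Otherwise the added string was absent, and its length $e=2^i\lfloor|Y|/2^i\rfloor$ satisfies $e<|P|\le|Y|<e+2^i$. It is therefore a proper spot of $P$.

A decay lowers $\Phi$ by at most one. If $c(P)>0$, no proper prefix of $P$ is maximal, so the removals cost $k_P$ and the parkings restore at least $k_P-1$. If $c(P)=0$, at most one proper prefix of $P$ is maximal. Hence $\Phi\ge N(P)-D$. Finally, $P$ has at most $\log\ell$ proper spots.

(4) Write $\mathcal W\lhd\mathcal W'$ if $\mathcal W'=\mathcal W$ or $\mathcal W'=\mathcal W+v$ for one string $v$. It suffices to show that both operations preserve this relation. Let $\mathcal W'=\mathcal W+v$.

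If $\mathsf{Park}(Y)$ adds different strings to the two multisets, the one it adds to $\mathcal W$ must be $v$. So the relation persists. For a decay there are three cases.

- *$v$ is a prefix of some $Z_i$.* The same strings are removed and parked in both multisets.
- *$v$ properly extends some $Z_i$.* In $\mathcal W'$, it replaces $Z_i$ in the list of maximal elements, and the longest common prefixes do not change. After the removals, the multisets differ by one copy of $Z_i$, and the same strings are parked.
- *$v$ is prefix-incomparable with every $Z_i$.* It joins the list, and after the removals the multisets are equal. If $v$ lies between $Z_i$ and $Z_{i+1}$, their longest common prefix is replaced by two, the shorter of which equals the old one. If $v$ lies at an end of the list, at most one is added. Thus $\mathcal W'$ undergoes the same parkings and at most one more. ∎

#### 4.2.3 Frequent Substring Mining

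Fix an integer $\Lambda=\Theta(BL)$ with $\Lambda\ge5L$. Take it large enough that rules, and separately pairs of a code and a length, have injective $\Lambda$-bit encodings. We identify these objects with their encodings. Set
$$g=\Bigl\lfloor\frac{\tau}{1100\,\ell\Lambda}\Bigr\rfloor,\qquad s=\lceil n/g\rceil,\qquad E=\lceil s/\Lambda\rceil .$$
For $C$ large enough,
$$g\ge\frac{12^4}{\varepsilon},\qquad 1100\Lambda\le\frac{\tau}{g\ell}\le1101\Lambda,\qquad E=O(n\ell/\tau),\qquad s=\Theta(E\Lambda). \tag{2}$$

Divide the users into $s$ consecutive groups of size $g$, padding the last with empty strings. In round $t$, select one string $S$ uniformly from group $t$ and draw two samples from it.

- **Vote.** Draw $i$ uniformly from $\{1,\dots,13\ell\}$. If $\mathcal I(S)$ has an $i$-th entry, spelling a string $K$ with $|K|\ge2$, the vote is $\operatorname{rule}(K)$. Otherwise there is no vote.
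- **Probe.** Draw $j$ uniformly from $\{1,\dots,\ell\}$. If $j\le|S|$, the probe is the suffix $X=S[j\ldots|S|]$. Otherwise there is no probe.

An empty string gives neither a vote nor a probe.

> **Algorithm 1: One-pass private frequent substring mining**
>
> 1. Draw $x$. Give each $z\in\{0,1\}^\Lambda$ a counter equal to zero and an independent test with $\theta=2\Lambda$ and $q_t=2^{-2\Lambda}$.
> 2. For $t=1,\dots,s$:
>    - (a) Draw the vote and the probe. If there is a vote, increment its counter.
>    - (b) Feed every running test its counter, and *publish* each $z$ whose test stops. Published strings that encode rules form the dictionary. Abort if more than $s/\Lambda$ strings have been published, or if two published rules share a head.
>    - (c) If there is a probe $X$, use binary search to find $e$ such that $\operatorname{code}(X[1\ldots e])$ is ready and either $e=|X|$ or $\operatorname{code}(X[1\ldots e+1])$ is not. Insert the expansion of $\operatorname{code}(X[1\ldots e])$ into $\mathcal W$.
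>    - (d) If $E$ divides $t$, decrement every positive counter and call $\mathsf{Decay}$.
> 3. Run Algorithm 2.

Aborting means outputting the empty set. The search in step 2(c) does not need readiness to be monotone. It maintains a ready lower end, initially $1$, and an upper end that is either not ready or equal to $|X|+1$. Section 5.3 shows how to simulate the $2^\Lambda$ tests without storing them.

### 4.3 Releasing the Frequent Substrings

Let $\mathcal U$ be the set of strings that have a description in the final dictionary. It is closed under nonempty prefixes, contains every element of $\mathcal W$, and has at most $2^\Lambda$ members. Order $\mathcal U$ by the postorder of its trie, with children in alphabetical order. The strings with prefix $v$ then form an interval ending at $v$.

> **Algorithm 2: Release**
>
> 1. Flip a coin with success probability $2^{-700\Lambda}$ for each description. The blind coin of $v\in\mathcal U$ succeeds if the coin of some description of $v$ does.
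> 2. Start a test with $\theta=700\Lambda$, and scan $\mathcal U$ in order. At $v$, use the blind coin of $v$. Feed the test the number of elements of $\mathcal W$ that have prefix $v$ and come after the last reported string, if any. If the test stops, *report* $v$ and start a fresh test.
> 3. Abort if there are more than $s/\Lambda$ reports, or if $\operatorname{code}(v)$ is not ready for some reported $v$. Otherwise output the sorted dictionary and the codes of the reported strings.

The blind coins of distinct strings are independent. Their probabilities are at least $2^{-700\Lambda}$ and depend only on the dictionary. All tests respect the step limit of Section 3.1, since $s\le2^{\Lambda-1}$ and $|\mathcal U|\le2^{350\Lambda-1}$.

## 5 Analysis

Theorem 4.1 follows from Lemmas 5.1, 5.2 and 5.3.

### 5.1 Correctness

**Lemma 5.1.** *With probability at least $1-\beta$, Algorithm 1 outputs a $(\tau,\tau/2)$-IE set.*

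*Proof.* Let $t(P)$ be the first $t$ such that groups $1,\dots,t$ contain at least $\tau/10$ occurrences of $P$, or $\infty$ if there is none. This is not random, and $t(K)\le t(P)$ for every substring $K$ of $P$.

**Good events.** Consider the following.

- (G1) Distinct substrings of $\mathcal D$ have distinct names.
- (G2) No blind coin succeeds.
- (G3) Every test that sees a positive count has $\rho\le\Lambda$, and no count coin succeeds at a count of at most $\theta-\Lambda$.
- (G4) If $t(P)<\infty$ and $K$ is a base of $P$ with $|K|\ge2$, then $\operatorname{rule}(K)$ has at least $4\Lambda$ votes by round $t(P)$.
- (G5) If $f_{\mathcal D}(P)\ge\tau$, at least $800\Lambda$ probes from rounds $t\ge t(P)$ have prefix $P$. If $f_{\mathcal D}(P)\le\tau/2$, at most $690\Lambda$ probes have prefix $P$.

(G1) fails with probability at most $\beta/2$, and (G2) with probability at most $(s+1)2^{-\Lambda}$. There are at most $s$ votes and $|\mathcal W|\le s$. So at most $2s$ tests see a positive count, in at most $s^2+s\ell$ steps altogether. Drawing each $\rho$ at its test's first positive count shows that (G3) fails with probability at most $(2s+s^2+s\ell)2^{-\Lambda}$.

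For fixed $x$, each quantity in (G4) and (G5) is a sum of independent indicators, one per round. By Lemma 4.2(3) and (2), the mean in (G4) is at least $\tau/(130g\ell)\ge8\Lambda$. In (G5), the first mean is at least $0.9\tau/(g\ell)\ge990\Lambda$, and the second is at most $551\Lambda$. Chernoff bounds give failure probability at most $e^{-\Lambda}$ for each quantity. Only the at most $n\ell^2$ substrings of $\mathcal D$ matter, and each has at most $\ell$ bases.

The total failure probability is at most $\beta/2+8M^3\,2^{-\Lambda}\le\beta$. Assume (G1)–(G5) from now on. By (G2) and (G3),
$$\text{a test stops only at a count above }\theta-\Lambda,\text{ and always stops at a count of at least }\theta+\Lambda. \tag{3}$$

**The dictionary is sound.** By (3), every published string has received more than $\Lambda$ votes. So at most $s/\Lambda$ are published, and each is $\operatorname{rule}(K)$ for a substring $K$ of $\mathcal D$. By (G1) their heads are distinct, and step 2(b) never aborts. Induction on length, using Lemma 4.2(2), shows that $\operatorname{name}(K)$ expands to $K$ whenever it is known. Likewise, for a substring $P$ of $\mathcal D$, $\operatorname{code}(P)$ expands to $P$ whenever it is ready. In particular, each inserted string is a prefix of its probe.

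**The dictionary is timely.** We claim that if $t(P)<\infty$, then $\operatorname{code}(P)$ is ready after step 2(b) of round $t(P)$. We use induction on $|P|$. Bases that are letters are always known, so let $K$ be a base with $|K|\ge2$. There are at most $\Lambda$ decays, so by (G4) the counter of $\operatorname{rule}(K)$ is at least $3\Lambda$ in round $t(P)$. By (3), the rule is published by then. Since $|K|<|P|$ and $t(K)\le t(P)$, its code is ready by induction. Hence $\operatorname{name}(K)$ is known, proving the claim.

**Inclusion.** Let $f_{\mathcal D}(P)\ge\tau$. From round $t(P)$ on, every prefix of $P$ has a ready code. For a probe with prefix $P$, step 2(c) therefore finds $e\ge|P|$. By (G5) and Lemma 4.3(3), the final count satisfies
$$c(P)\ge800\Lambda-\Lambda-\log\ell\ge701\Lambda .$$
In particular, $P\in\mathcal U$. If no proper extension of $P$ is reported, the count fed to the test at $P$ is all of $c(P)$, and (3) makes the scan report $P$. Either way, $P$ is a prefix of a reported string.

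**Exclusion.** By (3), a reported string $v$ has $c(v)>699\Lambda$. Lemma 4.3(3) and (G5) give $f_{\mathcal D}(v)>\tau/2$, and the same holds for every prefix of $v$.

Finally, $t(v)<\infty$ for each reported $v$, so $\operatorname{code}(v)$ is ready and expands to $v$. Different reports count disjoint parts of $\mathcal W$, so there are at most $s/\Lambda$ reports. Hence Algorithm 2 does not abort. ∎

### 5.2 Privacy

**Lemma 5.2.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Fix any $x$. No good event is assumed here. Let the *history* be the tuple of outcomes of the $2^\Lambda$ tests of Algorithm 1, run through round $s$ even after an abort. The history determines the dictionary in each round and whether step 2(b) aborts. If it does, take the list of reports to be empty. The output is a function of $x$, the history and the reports.

First fix all votes and probes, and consider changing those of a single round.

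**The history.** Adding a vote affects one counter. The maps $c\mapsto c+1$ and $c\mapsto\max\{c-1,0\}$ preserve a difference in $\{0,1\}$, so that counter is larger by $0$ or $1$ at every step. The tests are independent, so by Lemma 3.1 the histories are $12$-close. Replacing a vote is a removal followed by an addition, and costs a factor of at most $12^2$.

**The reports.** Condition on a history that does not abort. This fixes $\mathcal U$, its order and its blind-coin probabilities. The string inserted in each round is now a function of that round's probe alone, and decays occur at fixed rounds. By Lemma 4.3(4), adding a probe adds at most one element $v$ to the final multiset.

A given list of reports divides $\mathcal U$ into consecutive segments. Its probability is a product with one factor per segment: the probability that a fresh test stops exactly at the segment's end, or never stops in a final unreported segment. The counts in a segment depend only on the elements of $\mathcal W$ in that segment. So only the factor for the segment containing $v$ changes, and its counts rise by $0$ or $1$. By Lemma 3.1 the reports are $12$-close. Replacing a probe costs a factor of at most $12^2$.

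**Sampling.** Changing one round's vote and probe therefore changes the probability of any output by a factor of at most $R=12^4$. We finish with the usual amplification argument [10].

Fix an output event and the group $S'_1,\dots,S'_g$ that contains the changed user. Let $\pi(S)$ be the probability of the event when $S$ is the string selected in that group's round. Averaging over votes and probes gives $\pi(S)\le R\,\pi(S')$ for all $S,S'$, including the empty string. The event has probability $\bar\pi=\frac1g\sum_i\pi(S'_i)$, and $\pi(S)\le R\bar\pi$ for every $S$. After one group member is replaced by $S$, the probability is at most
$$\bar\pi+\pi(S)/g\le(1+R/g)\,\bar\pi\le e^\varepsilon\,\bar\pi,$$
by (2). The reverse inequality is symmetric. Averaging over $x$ completes the proof. ∎

### 5.3 Performance

**Lemma 5.3.** *Algorithm 1 can be implemented in one pass with $O(\lambda n\ell/\tau+\ell)$ words and $O(n\ell+\lambda Ln\ell^2/\tau)$ expected time.*

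We use the following lemma, proved in Appendix A.

**Lemma 5.4.** *The summary can be maintained as an ordered compacted trie with $O(E\log L)$ leaves, in $O(EB\log L+\ell)$ words and $O(s\ell\log L)$ total expected time.*

*Proof of Lemma 5.3.* The implementation has exactly the output distribution of Section 4. It uses hash tables with chaining, whose randomness affects only the running time. Note that $\log\Lambda=O(\log L)$ and $B=O(\log L)$.

**Simulating the tests.** We store only the positive counters. By Lemma 3.3 there are $O(E\log L)$ of them, each with an $O(B)$-word key. The variable $\rho$ of a rule is drawn when its counter first exceeds $\theta/2=\Lambda$, and is kept from then on. This happens to at most $s/\Lambda$ rules. Since counts never exceed $s$, we may truncate $\rho$ at $s$.

The bias of a count coin is constant while its counter is unchanged. Whenever a counter changes, we cancel its pending success and draw a new geometric waiting time. Pending successes are filed in an array indexed by the rounds of the current epoch. Later ones can be dropped, because every positive counter changes when the epoch ends.

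The successful blind coins of a round are enumerated by geometric skips through $\{0,1\}^\Lambda$, as for sparse private histograms [11]. Their expected total number is below one.

The dictionary has $O(E)$ rules because of the abort condition. Each rule counts its unknown names, and each unknown name lists the rules waiting for it. Maintaining the known names thus costs $O(B)$ time and words per rule.

**Simulating the release.** Enumerate the successful coins of step 1 in the same way, ignoring bit strings that are not descriptions. Mark the described strings in the trie, adding paths where necessary. Each marked string will be reported, so we abort as soon as there are more than $s/\Lambda$ distinct marks.

Outside this trie, counts are zero and blind coins fail, so the scan skips those strings. Inside it, the count at $v$ is the smaller of $c(v)$ and the number of elements passed since the last report, including copies of $v$. The scan takes $O(E\ell\log L)$ time. Coding the reports takes $O(E\ell B)$ time, and sorting the dictionary takes $O(EB\log(E+1))=O(s)$ time.

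**Runtime.** Reading the stream costs $O(n\ell)$. By Lemma 4.2(4), a round spends $O(\ell B)$ time on parsing and voting, and $O(\log\ell\,(\log\ell+B))=O(\ell B)$ time on the binary search. Decrementing counters costs $O(\Lambda E\log L)$ in total. With Lemma 5.4 and (2), the expected time is
$$O(n\ell+s\ell\log L)=O(n\ell+\lambda Ln\ell^2/\tau).$$

**Memory.** The counters, dictionary, summary and output take $O(EB\log L)=O(\lambda n\ell/\tau)$ words. Parsing and expanding strings takes $O(\ell)$ more. ∎

## 6 Conclusion

Frequent substrings of all lengths can be mined under pure differential privacy in one pass, with little more memory than the answer needs in the worst case. The threshold is also lower than in [1, 2]. Two gaps remain. For large alphabets, we do not know whether the factors $\log^*M$ and $\log\log M$ can be removed in one pass. For constant alphabets, our upper and lower bounds on space differ by a further factor of $L$.

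## A Deferred Proofs

*Proof of Proposition 2.3.* (a) Let $\mathcal D_0$ consist of $n$ one-letter strings. For $W\in\Sigma^\ell$, obtain $\mathcal D_W$ by replacing $\lceil\tau\rceil$ of them with $W$. On $\mathcal D_W$, with probability at least $1/2$, the only output string of length $\ell$ is $W$. These events are disjoint, and by group privacy each has probability at least $\frac12e^{-\varepsilon\lceil\tau\rceil}$ on $\mathcal D_0$. Hence $|\Sigma|^\ell e^{-\varepsilon\lceil\tau\rceil}\le2$.

(b) Let $u=\lfloor n/\lceil\tau\rceil\rfloor\ge n/(4\tau)$. For each $u$-element set $A\subseteq\Sigma^\ell$, form a dataset that contains only members of $A$, each at least $\tau$ times. The length-$\ell$ strings of a correct output are exactly $A$. Some fixing of the random choices succeeds for at least half of the sets $A$, and these must leave different memory states at the end of the pass. The number of bits is therefore at least
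$$\log\binom{|\Sigma|^\ell}{u}-1\ \ge\ u\log\frac{|\Sigma|^\ell}{n}-1\ \ge\ \frac{u\ell}{2}\log|\Sigma|-1.\qquad∎$$

*Proof of Lemma 3.1.* Given $\rho$, a running test stops at step $t$ with probability $\eta_t(y_t)$, where $\eta_t(y)=q_t+(1-q_t)\phi(y)$. This function is nondecreasing and satisfies $\eta_t(y+1)\le3\eta_t(y)$. For $y=0$ the inequality uses $\phi(1)\le2q_t$, and for $y\ge1$ it uses $\phi(y+1)\le2\phi(y)$. The conditional probability of an outcome is a product of survival factors $1-\eta_t(y_t)$ and at most one stopping factor.

Run both sequences with the same $\rho$. Then $y_t\le y'_t\le y_t+1$. On $c'$, no survival factor is larger, and the stopping factor is at most three times larger. Thus $\Pr_{c'}[o]\le3\Pr_c[o]$ for every outcome $o$.

Now run $c$ with $\rho$ and $c'$ with $\rho+1$. Then $y_t-1\le y'_t\le\max\{y_t,\theta/2\}$, so
$$\eta_t(y'_t)\ge\tfrac13\eta_t(y_t),\qquad 1-\eta_t(y'_t)\ge(1-2^{-\theta/2})\,(1-\eta_t(y_t)).$$
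There are at most $2^{\theta/2-1}$ steps, so the factors $1-2^{-\theta/2}$ multiply to at least $1/2$. The value $\rho+1$ is half as likely as $\rho$. Summing over $\rho$ gives $\Pr_{c'}[o]\ge\frac1{12}\Pr_c[o]$. ∎

*Proof of Lemma 5.4.* **Number of leaves.** Fix a time, and consider the counts $c(Z)$ of the strings $Z$ that are maximal at that time. None of these strings is a prefix of another, so each earlier insertion raised at most one of the counts. By Lemmas 4.3(2) and 3.3, there are $O(E\log L)$ such strings.

**Representation.** We store the compacted trie of the maximal strings. Each node holds its string depth, each edge its first letter, and each leaf an $O(B)$-word description. Edges are indexed in a y-fast trie [12] by their upper node and first letter. For $O(L)$-bit keys, this structure takes linear space and supports search, predecessor, insertion and deletion in $O(\log L)$ expected amortized time. It lets us keep siblings linked in alphabetical order.

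Each edge also lists, by increasing length, the distinct elements of $\mathcal W$ that end on it, with their multiplicities. The first length is stored explicitly.

Let $e<e'$ be consecutive lengths in a list, and let $2^i$ be the largest power of two dividing $e'$. Then $e'-2^i$ is either zero or the length of a spot of the longer element. That spot is in $\mathcal W$ by Lemma 4.3(1), so $e'-2^i\le e$. Hence $e'$ is the least multiple of $2^i$ above $e$. It suffices to store $i$, in $O(\log L)$ bits. A multiplicity $m$ takes $O(1+\log m)$ bits in a prefix-free encoding.

Since $|\mathcal W|\le s$, the lists, packed into linked words, take $O(1)$ words per edge and $O(s\log L)$ further bits. As $s=O(EBL)$, the total is $O(EB\log L)$ words. A root-to-leaf path carries at most $\ell$ list entries, so it can be read or rewritten in $O(\ell)$ time.

**Insertion.** Expand the given code to a string $Y$. Descend the trie as far as possible, comparing only the first letter of each edge with the letter of $Y$ at that depth. Expand any leaf below the point reached and compare it with $Y$. This standard blind search finds the longest prefix of $Y$ in the trie.

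The lists on that path determine the spot to add. If the spot lies outside the trie, we extend a leaf or create one, splitting an edge if necessary. The given code supplies its description. An insertion takes $O(\ell\log L)$ expected amortized time and creates $O(1)$ edges.

**Decay.** The strings to be parked are the lowest common ancestors of consecutive leaves, which one traversal finds. Each parking reads and updates one existing root path in $O(\ell)$ time. We keep the shape of the trie fixed until all parkings are done.

We then trim the parts with no element of $\mathcal W$ at or below them, and contract unary nodes. A new leaf inherits the code of a former leaf below it. Updates to the edge index are charged to the creation of the edges that disappear. Apart from these, a decay takes $O(E\ell\log L)$ time.

There are at most $s$ insertions and $\Lambda$ decays, so the total expected time is $O(s\ell\log L)$. ∎

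## B Related Work

**Private substrings and prefixes.** The closest results are [1, 2], and both papers survey the earlier empirical literature. Lebeda and Wu [13] find the heavy nodes of a public tree $T$ with error $O(\varepsilon^{-1}\log(|T|/\beta))$, which is optimal for complete tries. Their mechanism could be applied to the candidate trie of [1]. This would still store the corpus and pay a factor $\log\ell$ for candidate generation. Algorithm 2 solves the same classification task on an implicit tree. Its restarted tests follow the private partition of Dwork, Naor, Reingold and Rothblum [14].

**Streaming heavy hitters.** Private counter-based sketches are known for single items [15] and for hierarchies [16]. Using one sketch for each substring length costs a factor $\ell$ in space. Our decay is a form of lossy counting [7], which Cormode et al. [17] extended to hierarchies. Filling coarse dyadic positions before fine ones, as $\mathsf{Park}$ does, is the idea behind the eager q-digest of [18]. Privacy needs the additional fact that the two operations together are stable, which is Lemma 4.3(4).

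**Non-private frequent substrings.** Dinklage, Fischer and Prezza [19] combine Misra–Gries counters with LZ78 to track frequent patterns in a stream. Bernardini et al. [20] show that such adaptations can miss the most frequent substrings. Fukunaga et al. [21] use the fact that a frequent pattern gives frequent blocks in a locally consistent parse. They recover a long core of each repeated pattern, in space proportional to a grammar for the whole text. Lemma 4.2 builds on that observation. Its skipping of levels resembles the shortcuts used for range-product queries [22].
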